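\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ninf}[1]{\lVert #1\rVert_\infty}

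\title{Provably Throughput-Optimal Random Access\\ with Purely Local Queue Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In queue-based carrier sense multiple access (CSMA), each transmitter holds a shared medium for a time that grows with a weight computed from its backlog. The known stability proofs for general interference graphs modify this weight using the longest queue in the network, or using estimates of the neighbors' weights. Rajagopalan, Shah and Shin conjectured in 2009 that the local weight $\log\log(Q_i+e)$ is already throughput-optimal. We prove this conjecture. More generally, a smooth increasing unbounded weight $f(Q_i)$ is throughput-optimal on every graph whenever $xf'(x)\to0$. On graphs with $n$ nodes, so is $a\log(1+Q_i)$ for all $a$ below a positive constant that depends only on $n$. Both results also hold in slotted time with collisions. Conversely, in continuous time, $a\log(1+Q_i)$ is unstable on a graph with at most $3/a+6$ nodes. The proofs apply a block-wise anchor technique, like one used in nonstationary reinforcement learning, to kernels that change quickly but stay within a bounded ratio of the anchor.
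\end{abstract}

\section{Introduction}

Transmitters in a wireless network must share a medium on which neighbors cannot send at the same time. The max-weight rule of \citet{TE92} stabilizes every arrival rate inside the capacity region, but it solves a global combinatorial problem in each slot. Practical protocols use random access instead: a node listens to the medium and, if it is free, transmits with some probability.

A series of works showed that random access can match max-weight. \citet{RSS09} and \citet{SS12} let the nodes run Glauber dynamics on the independent sets of the interference graph, with weights determined by the queue lengths $Q_i$. In the version of \citet{SS12}, the weight of node $i$ is
\begin{equation}\label{eq:floor}
\max\Big\{f(Q_i),\ \sqrt{f(\max\nolimits_j Q_j)}\Big\},\qquad f(x)=\log\log(x+e).
\end{equation}
The second term needs information from the whole network. It forces all weights to move slowly, so that the schedule stays close to its instantaneous Gibbs distribution. These authors conjectured that the global term can be deleted, that is, that the weight $f(Q_i)$ alone is throughput-optimal.

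This paper proves the conjecture and determines how fast $f$ may grow. The method has a parallel in nonstationary reinforcement learning (RL). \citet{CYL23} study low-rank MDPs whose transition kernels are changed by an adversary. They cut time into blocks, fix an \emph{auxiliary anchor} at the start of each block, do the analysis for the anchor, and charge the difference to a variation budget. We view the queues as such an adversary, acting on the transition kernel of the medium.

Two obstacles have to be overcome. (a) The weight of a short queue can change by a constant in every slot. The usual variation budget, which sums total variation distances, can then be linear in the block length, and the schedule need not be close to a Gibbs distribution. (b) When $f$ is a multiple of the logarithm, the comparison with the anchor loses a fixed fraction of the maximum weight. The standard Lyapunov argument would then lose the same fraction of the capacity region.

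Our \textbf{main contribution} is a stability proof that does not need the schedule to track an equilibrium. The results are the following.
\begin{itemize}
\item We show that CSMA with local weights $f(Q_i)$ is throughput-optimal on every graph if $xf'(x)\to0$ (Corollary~\ref{cor:conj}). This settles the conjecture. The same holds for a slotted protocol with collisions.

\item We show that for each $n$ there is $a_n>0$ such that $\limsup_{x\to\infty} xf'(x)<a_n$ suffices on all graphs with $n$ nodes (Theorem~\ref{thm:main}). Holding times may thus be polynomial in the backlog, with an exponent that does not depend on the load.

The analysis has two new parts. (a) An anchor lemma bounds the time spent in poor schedules under \emph{any} adapted weights that stay near the anchor, however fast they move. (b) A Lyapunov function built from rounded weights treats every nearly optimal schedule as exactly optimal.

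\item We give a short proof that $a_n$ cannot be chosen independently of $n$ (Theorem~\ref{thm:lower}). Among unbounded functions for which $xf'(x)$ has a limit, the continuous-time protocol is therefore throughput-optimal on all graphs if and only if $f(x)=o(\log x)$.
\end{itemize}
We know of no earlier proof of throughput optimality on general graphs for these protocols with any weight of the form $f(Q_i)$, unless a separation of time scales is assumed.

\section{Related Works}

\textbf{CSMA: Throughput Guarantees.}
\citet{JW10} and \citet{JSSW10} tune the access rates from observed arrivals and service, using long update periods or small step sizes. \citet{NTS12} analyze a queue-based protocol under the assumption that the schedule is always in equilibrium. The adiabatic analyses of \citet{RSS09} and \citet{SS12} avoid that assumption, and \citet{GS10} extend them to weights $\log(1+x)/g(x)$ with $g$ slowly increasing. All three put a floor under the weights that depends on the longest queue or on an estimate of it. \citet{SST11} handle collisions and need no messages, but their nodes maintain estimates of the neighbors' weights and include these in their own. These four papers are the closest to ours. They too freeze the weights over a long window, and then show that the law of the schedule is close to the frozen equilibrium. We prove only a one-sided bound with a large multiplicative loss, and this is why no floor is needed.

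\textbf{CSMA: Aggressive Weights.}
Faster-growing weights are of interest because they can shorten delays. \citet{CBMSW21} derive a heavy traffic limit for polynomial rates on the complete graph. \citet{GBW14} prove that superlinear holding times can be unstable on a graph with six nodes. Section~\ref{sec:lower} compares their result with ours.

\textbf{Markov Chains with Changing Kernels.}
Variation budgets are the usual measure of change in nonstationary RL \citep{CSZ20,CYL23}. The theory of adaptive Monte Carlo similarly asks that the summed changes be sublinear \citep{LV24}. Our anchor lemma combines two classical tools. The first is to optimize over a set of kernels as if they were the actions of an MDP, as in \citet{JOA10}. The second is the stability of stationary laws under entrywise relative perturbations \citep{OC93}, which follows from the Markov chain tree theorem. \citet{Solan03} proves related bounds for stochastic games, and \citet{SST11} use the tree theorem to compare a fixed nonreversible chain with a reversible one. Our rounding is reminiscent of the sign-preserving rounding of \citet{FT87}, but it must also be Lipschitz and triangular.

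\section{Formulation}

\textbf{Notations:} Let $[n]=\{1,\dots,n\}$ and $\R_+=[0,\infty)$. We identify subsets of $[n]$ with their indicator vectors. The positive part $x^+$ and the function $f$ act on vectors coordinatewise. Logarithms are natural.

\subsection{Interference Graphs and Queues}

We use the wireless model of \citet{RSS09} and \citet{SS12}. Let $G$ be a graph on $[n]$ and let $\Omega\subseteq\{0,1\}^n$ be its family of independent sets, called \emph{schedules}. At time $t\ge0$ a set $Y(t)$ of nodes transmits. For $y\subseteq[n]$, let $S(y)\in\Omega$ consist of the members of $y$ that have no neighbor in $y$. The nodes in $\sigma(t)=S(Y(t))$ are served at unit rate.

At time $k+1$, for $k=0,1,\dots$, node $i$ receives $A_i(k)$ units of work. The $A_i(k)$ are independent Bernoulli variables with means $\lambda_i$. The queues satisfy
\begin{equation}\label{eq:queue}
Q(k+1)=\big(Q(k)-D(k)\big)^++A(k),\qquad D(k)=\int_k^{k+1}\sigma(t)\,dt .
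\end{equation}
In particular, $\ninf{Q(k+1)-Q(k)}\le1$.

\subsection{Nonstationary Medium with Local Weights}

During the slot $[k,k+1)$, node $i$ uses the weight
\[
W_i(k)=f(Q_i(k)).
\]
The weights determine the transition kernel of $Y$ in that slot, as described in Section~\ref{sec:alg}. So $Y$ has a kernel that changes over time and depends on its own past. The pair $X(k)=(Q(k),Y(k))$ is a time-homogeneous Markov chain. We write $\Fc_t$ for the history up to time $t$.

\subsection{Stability Goal and Evaluation Metric}

A vector $\lambda\in\R_+^n$ is \emph{admissible}, with slack $\epsilon\in(0,1)$, if $\lambda\le(1-\epsilon)\bar\sigma$ for some $\bar\sigma$ in the convex hull of $\Omega$. No algorithm can serve rates outside the closure of the admissible set.

\begin{definition}[Throughput Optimality]
The network is \emph{stable} if, from every initial state, the first time $k\ge1$ with $X(k)=(0,\emptyset)$ has finite mean. An algorithm is \emph{throughput-optimal} on $G$ if the network is stable for every admissible $\lambda$.
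\end{definition}

Stability in this sense implies positive Harris recurrence, which is the notion used in the conjecture. We measure the quality of a schedule $\sigma$ under weights $w$ by
\[
\gap_w(\sigma)=\max_{\sigma'\in\Omega}\ip{w}{\sigma'}-\ip{w}{\sigma}.
\]

\section{Local Access Algorithms and Theoretical Guarantee}

\subsection{Base Algorithms}\label{sec:alg}

Algorithm~\ref{alg:cont} is the protocol of \citet{RSS09} and \citet{SS12} with the global term of \eqref{eq:floor} removed. Sensing is instantaneous, so $Y(t)\in\Omega$ at all times.

\begin{algorithm}[H]
\caption{Local CSMA in continuous time (rule for node $i$)}\label{alg:cont}
\begin{algorithmic}[1]
\FOR{each tick $t$ of a private Poisson clock of rate $1$}
\STATE Draw a mark $\xi$ uniformly from $[0,1]$.
\STATE If no neighbor is transmitting and $\xi>1/(1+e^{W_i(\lfloor t\rfloor)})$, transmit until the next tick.
\STATE Otherwise stay silent until the next tick.
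\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:slot} is the access rule of \citet{SST11}, up to the parametrization of the weights, without their estimation mechanism. Here $Y(t)=Y(\lfloor t\rfloor)$ may be any subset of $[n]$, so collisions can occur.

\begin{algorithm}[H]
\caption{Local CSMA in slotted time (rule for node $i$)}\label{alg:slot}
\begin{algorithmic}[1]
\FOR{$k=0,1,\dots$}
\STATE If a neighbor transmitted in slot $k$, stay silent in slot $k+1$.
\STATE Else, if $i$ transmitted in slot $k$, transmit in slot $k+1$ with probability $e^{W_i(k)}/(1+e^{W_i(k)})$.
\STATE Else transmit in slot $k+1$ with probability $1/2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All clocks, coins and arrivals are independent. In both algorithms a node observes only its own queue and whether the medium around it is busy.

\subsection{Technical Assumptions}

\begin{assumption}[Weight Function]\label{ass:f}
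The function $f:\R_+\to\R_+$ is continuously differentiable, nondecreasing and unbounded.
\end{assumption}

If $f$ were bounded, even an isolated node would be silent for a fixed fraction of the time. We define the \emph{growth index} of $f$ as
\[
\alpha(f)=\limsup_{x\to\infty}\,xf'(x).
\]
For example, $a\log(1+x)$ has index $a$, and its mean holding time is of order $Q_i^a$.

\textbf{Variation Budgets:} For a block of $T$ slots with anchor $w\in\R_+^n$, we say that the weights have \emph{budget} $\Delta$ if
\[
\ninf{W(k)-w}\le\Delta\qquad\text{for all }0\le k<T .
\]
This bounds the ratio between the current transition rates and those of the anchor. The path length $\sum_k\ninf{W(k+1)-W(k)}$ may still be linear in $T$.

\subsection{Theoretical Guarantee}

Before stating the theorem, we describe the three steps behind it. Let $M$ be the largest weight at the start of a block.
\begin{enumerate}
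\item \emph{Comparison with an anchor.} We give control of all transition rates to an adversary who respects the budget and wants to maximize the time spent in poor schedules. This is a finite average-reward MDP, so a stationary strategy is optimal up to an additive term. The tree theorem bounds the stationary law of that strategy by $e^{O(\Delta+1)}$ times the Gibbs law of the anchor.

\item \emph{Choice of the block length.} The additive term is negligible once $T=e^{O(M)}$ is large enough. No queue moves by more than $T$ in the block, so the budget is about $\alpha(f)\log T$ at most. This is a small multiple of $M$. Hence the adversary cannot make schedules with gap comparable to $M$ frequent.

\item \emph{Rounded weights.} We replace $w$ by a vector $\rho(w)$ for which every schedule of small gap is optimal. Each coordinate $\rho_i(w)$ is computed from the weights that are at least $w_i$. The rapid motion of a short queue therefore does not affect the coefficient of a long one, and $\sum_iq_i\rho_i(f(q))$ is a usable Lyapunov function.
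\end{enumerate}

Set
\begin{equation}\label{eq:const}
m=2^n,\qquad \delta=2^{-2^{n-1}},\qquad a_n=\frac{\delta}{32n^2m^2}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{ass:f} with $\alpha(f)<a_n$. Then Algorithms~\ref{alg:cont} and~\ref{alg:slot} are throughput-optimal on every graph with $n$ nodes.

Moreover, there are a locally bounded function $L:\R_+^n\to\R_+$ and constants $C,M_1$, all depending only on $n$ and $f$, with the following property. If $\lambda$ is admissible with slack $\epsilon$, the initial state has $M=f(\ninf{Q(0)})\ge M_1$, and $T=\lceil e^{3nmM}\rceil$, then
\begin{equation}\label{eq:drift}
\frac{\E L(Q(T))-L(Q(0))}{T}\le
\underbrace{-\frac{\epsilon M}{2}}_{(I)}
+\underbrace{4nm^{2m+1}Me^{-\delta M/4}}_{(II)}
+\underbrace{C}_{(III)} .
\end{equation}
\end{theorem}

In \eqref{eq:drift}, part $(I)$ is the drift that an exact max-weight rule for the rounded weights would give. Part $(II)$ is the cost of the time spent in poor schedules. Part $(III)$ is the error from linearizing $L$. Neither error is proportional to $M$, so part $(I)$ dominates for large $M$ however small the slack is. This is why $a_n$ does not depend on $\epsilon$.

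\begin{corollary}\label{cor:conj}
If $f$ satisfies Assumption~\ref{ass:f} and $xf'(x)\to0$, then both algorithms are throughput-optimal on every finite graph. This covers
\begin{enumerate}
\item[(i)] $f(x)=\log\log(x+e)$, which for Algorithm~\ref{alg:cont} is the conjecture of \citet{RSS09};
\item[(ii)] $f(x)=(\log(x+e))^\theta$ for $0<\theta<1$;
\item[(iii)] $f(x)=\log(1+x)/g(x)$, where $g$ is positive, continuously differentiable, nondecreasing and unbounded, provided that $f$ satisfies Assumption~\ref{ass:f}.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main} and Corollary~\ref{cor:conj} in Appendix~\ref{app:cor}.

\section{Graph-free Weights: The Logarithmic Threshold}\label{sec:lower}

To use a positive growth index, the designer needs a bound on the size of the network. The next theorem shows that this requirement cannot be removed.

\begin{theorem}\label{thm:lower}
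Let $a>0$ and let $f$ satisfy Assumption~\ref{ass:f} with $f(x)\ge a\log x$ for all large $x$. There are a graph with $3\lfloor1/a\rfloor+6$ nodes and an admissible $\lambda$ for which the network under Algorithm~\ref{alg:cont} has no stationary distribution. From every initial state, $\limsup_{k\to\infty}\E\lVert Q(k)\rVert_1/k>0$.
\end{theorem}

For instance, $f(x)=\log(1+x)$ fails on nine nodes. Together with Corollary~\ref{cor:conj}, the theorem gives an exact criterion.

\begin{corollary}\label{cor:iff}
Let $f$ satisfy Assumption~\ref{ass:f} and suppose that $xf'(x)$ has a limit in $[0,\infty]$. Then Algorithm~\ref{alg:cont} is throughput-optimal on every finite graph if and only if $f(x)/\log x\to0$.
\end{corollary}

\textbf{Comparison with \citet{GBW14}:} The discovery that aggressive weights can cause instability is theirs, and the idea of replicating nodes to reach smaller exponents also goes back to their work. They analyze the random fluid limit of a closely related protocol. We use a different graph, on which every busy period of a triangle is followed, with probability bounded below, by an idle period of proportional length. This gives a direct proof for all $a>0$ in the model of Theorem~\ref{thm:main}. See Appendix~\ref{app:lower}.

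\section{Conclusion}

We proved that queue-based CSMA is throughput-optimal when each node uses only its own queue. In continuous time, logarithmic growth is the threshold for weights that work on all graphs. The main tool is a comparison with a block-wise anchor that tolerates arbitrarily fast changes of the kernel. Some questions remain. The largest index that is safe on $n$ nodes lies between our doubly exponentially small $a_n$ and $O(1/n)$, and we do not know its order. Our constants give no useful delay bound, and we proved the converse only for Algorithm~\ref{alg:cont}.

\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The constants $m,\delta,a_n$ are those of \eqref{eq:const}. Fix an initial state and use the following notation for the block that starts there.
\[
\begin{array}{lll}
w & f(Q(0)) & \text{anchor weights}\\
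M & \ninf{w} & \text{largest anchor weight}\\
T & \lceil e^{3nmM}\rceil & \text{block length}\\
\Delta & \delta M/(8nm)=4a_nnmM & \text{variation budget}\\
\rho^k & \rho(W(k)) & \text{rounded weights, with $\rho$ from Lemma~\ref{lem:round}}\\
R_k & \max_{\sigma\in\Omega}\ip{\rho^k}{\sigma} & \text{best rounded weight of a schedule}\\
L(q) & \ip{q}{\rho(f(q))} & \text{Lyapunov function}
\end{array}
\]

\begin{proof}[Proof Sketch]
\textbf{Step 1 (Appendix~\ref{app:dec}):} We check that the weights have budget $\Delta$, and split the drift of $L$ into three terms.

\textbf{Step 2 (Appendix~\ref{app:13}):} The first term is negative by admissibility. The third is bounded because the rounding is triangular.

\textbf{Step 3 (Appendix~\ref{app:2}):} The second term collects only the times at which the schedule is poor for the anchor. The anchor lemma shows that these times are rare.
\end{proof}

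Appendix~\ref{app:finish} deduces stability. The anchor lemma and the rounding lemma are proved in Appendix~\ref{app:support}, which does not depend on the earlier subsections.

\subsection{Drift Decomposition}\label{app:dec}

\begin{lemma}\label{lem:budget}
There is $M_1=M_1(n,f)$ such that, if $M\ge M_1$, then for all $0\le k<T$,
\[
\ninf{W(k)-w}\le\Delta\le\frac M{32},\qquad \frac M2\le R_k\le2nM,\qquad f(1)\le\delta\ninf{W(k)} .
\]
\end{lemma}

\begin{proof}
Since $\alpha(f)<a_n$, there is $x_0$ with $(1+x)f'(x)\le a_n$ for $x\ge x_0$. For $0\le x\le y\le x+T$, integration gives
\[
f(y)-f(x)\le f(x_0)+a_n\log\frac{1+y}{1+x}\le f(x_0)+a_n\log(1+T)\le f(x_0)+a_n\log3+3a_nnmM .
\]
The right side is at most $\Delta$ for large $M$. As $\ninf{Q(k)-Q(0)}\le T$, the weights have budget $\Delta$. We have $\Delta\le M/32$ because $\delta\le1/2$ and $nm\ge2$.

Singletons are schedules, so Lemma~\ref{lem:round}(a) gives $\ninf{W(k)}\le R_k\le n\ninf{W(k)}$. Since $\ninf{W(k)}$ is within $M/32$ of $M$, the other claims follow for large $M$.
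\end{proof}

Assume $M\ge M_1$ from now on, and define
\[
\zeta_k=L(Q(k+1))-L(Q(k))-\ip{\rho^k}{A(k)-D(k)} .
\]
The vector $\rho^k$ is $\Fc_k$-measurable and $\E[A(k)\mid\Fc_k]=\lambda$. Summing over the block gives
\begin{equation}\label{eq:dec}
\E L(Q(T))-L(Q(0))
=\sum_{k<T}\E\big[\ip{\rho^k}{\lambda}-R_k\big]
+\sum_{k<T}\E\big[R_k-\ip{\rho^k}{D(k)}\big]
+\sum_{k<T}\E\zeta_k .
\end{equation}

\subsection{First and Third Terms: Slack and Linearization Error}\label{app:13}

\begin{lemma}\label{lem:first}
For $k<T$, we have $\ip{\rho^k}{\lambda}-R_k\le-\epsilon M/2$.
\end{lemma}

\begin{proof}
Since $\rho^k\ge0$, admissibility gives $\ip{\rho^k}{\lambda}\le(1-\epsilon)R_k$. Now use $R_k\ge M/2$.
\end{proof}

\begin{lemma}\label{lem:third}
There is $C=C(n,f)$ such that $|\zeta_k|\le C$ for $k<T$.
\end{lemma}

\begin{proof}
Let $B_f=\sup_{x\ge0}(1+x)f'(x)$, which is finite. Take $q,q'\in\R_+^n$ with $\ninf{q'-q}\le1$. For $\theta\in[0,1]$ put
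\[
q(\theta)=q+\theta(q'-q),\qquad \varphi_i(\theta)=\rho_i(f(q(\theta))).
\]
Divide $[0,1]$ into finitely many closed intervals, on each of which one permutation sorts $q(\theta)$ in nonincreasing order. That permutation also sorts $f(q(\theta))$. By Lemma~\ref{lem:round}(c), $\varphi_i$ is Lipschitz on each interval, and hence on $[0,1]$. The same lemma shows that, almost everywhere,
\[
|\varphi_i'(\theta)|\le\Gamma\max_{j:\,q_j(\theta)\ge q_i(\theta)}f'(q_j(\theta))\le\frac{\Gamma B_f}{1+q_i(\theta)} .
\]
Thus $|\varphi_i(\theta)-\varphi_i(0)|\le\Gamma B_f$ and $q_i(\theta)|\varphi_i'(\theta)|\le\Gamma B_f$. Integrating
\[
\frac{d}{d\theta}L(q(\theta))=\sum_i\varphi_i(\theta)(q_i'-q_i)+\sum_iq_i(\theta)\varphi_i'(\theta)
\]
yields
\begin{equation}\label{eq:lin}
\big|L(q')-L(q)-\ip{\rho(f(q))}{q'-q}\big|\le2n\Gamma B_f=:C .
\end{equation}

Apply \eqref{eq:lin} to $q=Q(k)$ and $q'=Q(k+1)$. If $Q_i(k)\ge1$, then $q_i'-q_i=A_i(k)-D_i(k)$ by \eqref{eq:queue}. If $Q_i(k)<1$, then $W_i(k)\le f(1)\le\delta\ninf{W(k)}$, so $\rho_i^k=0$ by Lemma~\ref{lem:round}(a). Therefore $\ip{\rho^k}{q'-q}=\ip{\rho^k}{A(k)-D(k)}$.
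\end{proof}

\subsection{Second Term: Time Spent in Poor Schedules}\label{app:2}

\begin{lemma}\label{lem:second}
We have $\sum_{k<T}\E\big[R_k-\ip{\rho^k}{D(k)}\big]\le4nm^{2m+1}Me^{-\delta M/4}\,T$.
\end{lemma}

\begin{proof}
Call $\sigma\in\Omega$ \emph{poor} if $\gap_w(\sigma)>\delta M/2$. Suppose that $\sigma$ is not poor. For every $\sigma'\in\Omega$ and $k<T$, Lemma~\ref{lem:budget} gives
\[
\ip{\sigma-\sigma'}{W(k)}\ge-\frac{\delta M}{2}-n\Delta\ge-\frac{9}{16}\delta M\ge-\delta\ninf{W(k)} .
\]
Since $\sigma-\sigma'\in\{-1,0,1\}^n$, Lemma~\ref{lem:round}(b) yields $\ip{\sigma-\sigma'}{\rho^k}\ge0$. Hence $\ip{\rho^k}{\sigma}=R_k$. For a poor schedule we use $R_k-\ip{\rho^k}{\sigma}\le R_k\le2nM$. The sum in the statement is therefore at most
\[
2nM\,\E\int_0^T\one\{\sigma(t)\text{ is poor}\}\,dt .
\]
Apply Lemma~\ref{lem:anchor} with $g=\delta M/2$. Using $2nm\Delta=\delta M/4$, $\Delta\le M$ and $T\ge e^{3nmM}$, we get
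\[
\frac1T\,\E\int_0^T\one\{\sigma(t)\text{ is poor}\}\,dt
\le m^{2m+1}e^{-\delta M/4}+m^{2m}e^{-nmM}\le2m^{2m+1}e^{-\delta M/4}. \qedhere
\]
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}\label{app:finish}

\begin{proof}
Inequality \eqref{eq:drift} follows from \eqref{eq:dec} and Lemmas~\ref{lem:first}, \ref{lem:third} and~\ref{lem:second}. Also $0\le L(q)\le n\ninf{q}f(\ninf{q})$. It remains to deduce stability. We use a standard state-dependent drift argument \citep{MT94} and give the details.

Since $f$ is nondecreasing and unbounded, there is an integer $N$ such that $\ninf{Q(0)}>N$ implies that $M\ge M_1$ and that the right side of \eqref{eq:drift} is at most $-1$. Let $\Kc$ be the set of states with $\ninf{q}\le N$.

\emph{Reaching $\Kc$.} Let $t_0=0$. While $X(t_j)\notin\Kc$, let $t_{j+1}-t_j$ be the block length for the state $X(t_j)$. Let $\nu$ be the first $j$ with $X(t_j)\in\Kc$. By the strong Markov property and \eqref{eq:drift}, $L(Q(t_{j\wedge\nu}))+t_{j\wedge\nu}$ is a nonnegative supermartingale. By monotone convergence, $\Kc$ is reached in mean time at most $L(Q(0))$.

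\emph{Emptying the network.} Start in $\Kc$ and let $J=n(N+2)+1$. Consider the event that, during the next $J$ slots, no work arrives, all nodes fall silent, and then each node in turn transmits alone for at least $N$ time units and falls silent. On this event $X(J)=(0,\emptyset)$. Each $\lambda_i$ is at most $1-\epsilon$, and without arrivals all weights stay in $[0,f(N)]$. Hence, under either algorithm, the event has probability at least some $p_0>0$, uniformly over $\Kc$.

Whatever happens in these $J$ slots, $\ninf{Q(J)}\le N+J$. The chain therefore returns to $\Kc$ in uniformly bounded mean time, and we can try again. The mean number of trials is at most $1/p_0$, which proves stability.
\end{proof}

\subsection{Supporting Lemmas}\label{app:support}

Let $\Yc=\Omega$ for Algorithm~\ref{alg:cont} and $\Yc=\{0,1\}^n$ for Algorithm~\ref{alg:slot}. In both cases $|\Yc|\le m$ and $S$ maps $\Yc$ onto $\Omega$. For $v\in\R_+^n$ and $y\ne y'$, let $r_v(y,y')$ be the transition rate (Algorithm~\ref{alg:cont}) or the transition probability (Algorithm~\ref{alg:slot}) from $y$ to $y'$ under weights $v$. For any array $r$, write
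\[
(rh)(y)=\sum_{y'\ne y}r(y,y')\big(h(y')-h(y)\big).
\]
Under both algorithms, every $h:\Yc\to\R$ satisfies
\begin{equation}\label{eq:dynkin}
\E\big[h(Y(k+1))-h(Y(k))\mid\Fc_k\big]=\E\Big[\int_k^{k+1}(r_{W(k)}h)(Y(t))\,dt\;\Big|\;\Fc_k\Big].
\end{equation}
In continuous time this is Dynkin's formula. In slotted time the integrand is constant on the slot.

\begin{lemma}[Kernel Structure]\label{lem:kernel}
There is a connected undirected graph on $\Yc$, not depending on $v$, such that $r_v$ vanishes off its edges, and on its edges
\[
\frac1m\,\bar r_v(y,y')\le r_v(y,y')\le\bar r_v(y,y'),\qquad
\bar r_v(y,y'):=\exp\big(-\ip{v}{(S(y)-S(y'))^+}\big).
\]
The rates $\bar r_v$ on this graph have stationary law $\bar\pi_v(y)\propto e^{\ip{v}{S(y)}}$.
\end{lemma}

\begin{proof}
For $x\ge0$ we have $e^x/(1+e^x)\in[\frac12,1]$ and $1/(1+e^x)\in[\frac12e^{-x},e^{-x}]$.

For Algorithm~\ref{alg:cont}, join two independent sets if they differ in one node. The graph is connected because nodes can be removed one at a time. The two estimates above give the bounds.

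For Algorithm~\ref{alg:slot}, a move from $y$ to $y'$ is possible exactly when no edge of $G$ joins a member of $y$ to a member of $y'$. This relation is symmetric, and it joins every nonempty $y$ to $\emptyset$. For such a pair, a node of $S(y)\cap y'$ has no neighbor in $y'$, so $S(y)\setminus S(y')=S(y)\setminus y'$. The transition probability is a product of at most $n$ factors. Each $i\in S(y)\setminus y'$ contributes $1/(1+e^{v_i})$, and every other factor lies in $[\frac12,1]$. The bounds follow because $m=2^n$.

Finally, $e^{\ip{v}{S(y)}}\bar r_v(y,y')=e^{\ip{v}{S(y)\cap S(y')}}$ is symmetric in $y$ and $y'$. This is detailed balance.
\end{proof}

The next lemma uses nothing about the weights except that they are adapted and respect the budget.

\begin{lemma}[Anchor Lemma]\label{lem:anchor}
Let $w\in\R_+^n$, $M=\ninf{w}$, $\Delta\ge0$ and $T\in\mathbb{N}$. Suppose that the medium is driven by adapted weights $W(k)\in\R_+^n$ with $\ninf{W(k)-w}\le\Delta$ for all $k<T$. Then, for every $g\ge0$ and every initial state,
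\[
\frac1T\,\E\int_0^T\one\{\gap_w(\sigma(t))>g\}\,dt\le m^{2m+1}e^{2nm\Delta-g}+\frac{m^{2m}e^{nm(\Delta+M)}}{T}.
\]
\end{lemma}

\begin{proof}
Put $K=me^{n\Delta}$ and $B=\{y\in\Yc:\gap_w(S(y))>g\}$. Let $\Rc$ be the set of arrays $r$ that vanish off the graph of Lemma~\ref{lem:kernel} and satisfy, on each directed edge,
\[
K^{-1}\bar r_w(y,y')\le r(y,y')\le\min\{1,K\bar r_w(y,y')\}.
\]
We have $\bar r_{W(k)}\le1$ and $e^{-n\Delta}\le\bar r_{W(k)}/\bar r_w\le e^{n\Delta}$. So Lemma~\ref{lem:kernel} gives $r_{W(k)}\in\Rc$ for $k<T$. Regard each $r\in\Rc$ as the rates of a continuous-time chain. This chain is irreducible, so its stationary law $\pi_r$ is positive everywhere.

\textbf{Step 1: Stationary adversaries.} A spanning tree of $\Yc$ has fewer than $m$ edges. Replacing $\bar r_w$ by $r\in\Rc$ thus changes its weight by a factor in $[K^{-m},K^m]$. Lemma~\ref{lem:tree} gives $\pi_r\le K^{2m}\bar\pi_w$. Since $S$ is onto $\Omega$, we have $\bar\pi_w(y)\le e^{-\gap_w(S(y))}$. Hence
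\begin{equation}\label{eq:gamma}
\gamma:=\max_{r\in\Rc}\pi_r(B)\le mK^{2m}e^{-g}.
\end{equation}
The maximum is attained at some $r^\star$, because $\Rc$ is compact and $\pi_r$ is continuous in $r$ by Lemma~\ref{lem:tree}.

\textbf{Step 2: A value function for all adversaries.} Let $Y^\star$ be the chain with rates $r^\star$, let $\tau$ be its hitting time of $\emptyset$, and put
\[
h(y)=\E_y\int_0^\tau\big(\one_B(Y^\star(t))-\gamma\big)\,dt .
\]
By conditioning on the first jump, the function $\one_B+r^\star h-\gamma$ vanishes at every $y\ne\emptyset$. Its mean under $\pi_{r^\star}$ is zero, so it vanishes at $\emptyset$ too. We claim that
\begin{equation}\label{eq:bellman}
\one_B(y)+(rh)(y)\le\gamma\qquad\text{for all }r\in\Rc,\ y\in\Yc .
\end{equation}
Suppose that this fails for some $r$ and $y$. Let $r'$ agree with $r$ on the edges leaving $y$, and with $r^\star$ elsewhere. Then $r'\in\Rc$, and $\one_B+r'h\ge\gamma$ everywhere, with strict inequality at $y$. Integrating against $\pi_{r'}$ gives $\pi_{r'}(B)>\gamma$, a contradiction.

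\textbf{Step 3: Oscillation of $h$.} Since $-\gamma\E_y\tau\le h(y)\le(1-\gamma)\E_y\tau$, we have $\max h-\min h\le\max_y\E_y\tau$. Every edge has rate $r^\star\in[\beta,1]$, where $\beta=K^{-1}e^{-nM}$. Realize $Y^\star$ by making attempts at rate $m$, where an attempt at $y$ moves to $y'$ with probability $r^\star(y,y')/m$. From any state, a path of fewer than $m$ edges leads to $\emptyset$. So each run of $m$ attempts visits $\emptyset$ with probability at least $(\beta/m)^m$. The mean number of attempts needed is at most $m(m/\beta)^m$, and each takes mean time $1/m$. Thus
\begin{equation}\label{eq:osc}
\max h-\min h\le(mKe^{nM})^m .
\end{equation}

\textbf{Step 4: Summation over the block.} Apply \eqref{eq:bellman} with $r=r_{W(k)}$ inside \eqref{eq:dynkin}, and sum over $k<T$. This gives
\[
\E\int_0^T\one_B(Y(t))\,dt\le\gamma T+h(Y(0))-\E h(Y(T)).
\]
Now substitute \eqref{eq:gamma}, \eqref{eq:osc} and the value of $K$.
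\end{proof}

\begin{lemma}[Triangular Rounding]\label{lem:round}
There are a map $\rho:\R_+^n\to\R_+^n$ and a constant $\Gamma=\Gamma(n)$ with the following properties.
\begin{enumerate}
\item[(a)] $\ninf{\rho(v)}=\ninf{v}$, and $\rho_i(v)=0$ whenever $v_i\le\delta\ninf{v}$.
\item[(b)] If $c\in\{-1,0,1\}^n$ and $\ip{c}{v}\ge-\delta\ninf{v}$, then $\ip{c}{\rho(v)}\ge0$.
\item[(c)] If $v_{i_1}\ge\dots\ge v_{i_n}$ and $v'_{i_1}\ge\dots\ge v'_{i_n}$ for the same permutation $(i_1,\dots,i_n)$, then for each $k$,
\[
|\rho_{i_k}(v)-\rho_{i_k}(v')|\le\Gamma\max_{j\le k}|v_{i_j}-v'_{i_j}| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use Fourier--Motzkin elimination with penalties. Define
\[
H_k=2^{2^{n-k}-1}\quad(1\le k\le n),\qquad \delta_1=\frac12,\qquad \delta_k=\frac{\delta_{k-1}}{2H_k}\quad(2\le k\le n).
\]
Then $H_n=1$, $H_{k-1}=2H_k^2$ and $\delta_n=\delta$. Let $\Lc_k=\{c\in\mathbb{Z}^k:\ninf{c}\le H_k\}$. For $x\in\R_+^n$ and $c\in\Lc_k$, put
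\[
\pen_k(c)=2\Big(-\sum_{j\le k}c_jx_j-\delta_kx_1\Big)^+ .
\]
We construct Lipschitz functions $\varrho_k=\varrho_k(x_1,\dots,x_k)$, with $\varrho_1=x_1$, such that
\begin{equation}\label{eq:inv}
\sum_{j\le k}c_j\varrho_j+\pen_k(c)\ge0\qquad\text{for all }c\in\Lc_k .
\end{equation}

For $k=1$, \eqref{eq:inv} is clear when $c\ge0$. When $c=-p\le-1$, its left side is $-px_1+2(p-\frac12)x_1=(p-1)x_1\ge0$.

Let $k\ge2$ and assume \eqref{eq:inv} for $k-1$. For $c\in\Lc_k$ put $s(c)=\sum_{j<k}c_j\varrho_j+\pen_k(c)$, and define
\[
\varrho_k=\max\big\{-s(c)/c_k:\ c\in\Lc_k,\ c_k>0\big\}.
\]
This is a Lipschitz function of $x_1,\dots,x_k$. We must show that $b_k\varrho_k+s(b)\ge0$ for every $b\in\Lc_k$.
\begin{itemize}
\item If $b_k>0$, this holds by the definition of $\varrho_k$.
\item If $b_k=0$, it follows from \eqref{eq:inv} for $k-1$, because $H_k\le H_{k-1}$ and $\delta_k\le\delta_{k-1}$.
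\item If $b_k=-p'<0$, let $c$ attain the maximum above and write $p=c_k$. The vector $p'c+pb$ has last coordinate zero. Its first $k-1$ coordinates form a vector $u$ with $\ninf{u}\le2H_k^2$, so $u\in\Lc_{k-1}$. The positive part is subadditive and $(p+p')\delta_k\le\delta_{k-1}$. Hence $p'\pen_k(c)+p\,\pen_k(b)\ge\pen_{k-1}(u)$, and
\[
p\big(b_k\varrho_k+s(b)\big)=p's(c)+p\,s(b)\ge\sum_{j<k}u_j\varrho_j+\pen_{k-1}(u)\ge0 .
\]
\end{itemize}
This completes the induction.

For $k=n$, \eqref{eq:inv} shows that $\ip{c}{\varrho}\ge0$ whenever $c\in\{-1,0,1\}^n$ and $\ip{c}{x}\ge-\delta x_1$. Taking $c$ with one or two nonzero entries, we find that $\varrho_j\ge0$, that $x_j\le\delta x_1$ implies $\varrho_j=0$, and that $x_i\ge x_j$ implies $\varrho_i\ge\varrho_j$. In particular, equal coordinates of $x$ receive equal values.

Given $v$, sort it as $v_{i_1}\ge\dots\ge v_{i_n}$ and set $\rho_{i_k}(v)=\varrho_k(v_{i_1},\dots,v_{i_k})$. The result does not depend on how ties are broken. Properties (a) and (b) follow from the preceding paragraph, since $x_1=\ninf{v}$. Property (c) holds with $\Gamma$ equal to the largest Lipschitz constant of the $\varrho_k$ in the maximum norm.
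\end{proof}

\section{Further Discussion and Proof of Corollary~\ref{cor:conj}}\label{app:cor}

\subsection{The Role of the Rounding}

For $n=2$ and $x_1\ge x_2$, the construction gives $\varrho_2=0$ when $x_2\le x_1/4$ and $\varrho_2=x_1$ when $x_2\ge3x_1/4$, with linear interpolation in between. So near ties become exact ties. A general Lipschitz rounding would not be enough. If $\rho_i$ depended on a much shorter queue $q_j$, the derivative of $L$ in $q_j$ would contain a term of order $q_if'(q_j)$, which is unbounded. Property (c) excludes such terms.

\subsection{Proof of Corollary~\ref{cor:conj}}

\begin{proof}
If $xf'(x)\to0$, then $\alpha(f)=0<a_n$ for every $n$, and Theorem~\ref{thm:main} applies. In cases (i), (ii) and (iii), $xf'(x)$ is at most $1/\log(x+e)$, $\theta(\log(x+e))^{\theta-1}$ and $1/g(x)$, respectively. Each of these tends to zero.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:iff}}\label{app:lower}

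\subsection{The Graph and Its Idle Periods}

Let $d=\lfloor1/a\rfloor+1$, so that $ad>1$. The graph has three \emph{hubs} $z_1,z_2,z_3$, which form a triangle, and three groups $P_1,P_2,P_3$ of $d$ nodes each. Every node of $P_j$ is adjacent to the two hubs other than $z_j$. There are no other edges. The sets $\{z_j\}\cup P_j$ are independent and partition the $3d+3$ nodes. Hence a common arrival rate $\lambda\in[1/4,1/3)$ is admissible.

A \emph{busy period} is a maximal time interval during which one hub transmits. A time at which no hub transmits is \emph{idle}.

\begin{lemma}\label{lem:idle}
There is $p\in(0,1]$, depending only on $f$ and $a$, with the following property for every $\lambda\in[1/4,1/3)$ and every $j\ge1$. Let $[u,v)$ be the $j$-th busy period. On the event $v<\infty$,
\[
\Pb\big(\text{all times in }[v,\,v+(v-u)/32]\text{ are idle}\ \big|\ \Fc_u,v\big)\ge p .
\]
\end{lemma}

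\begin{proof}
Put $\ell=(v-u)/32$. Choose $\ell_0\ge1$ such that $f(x)\ge a\log x$ and $2dx^{1-ad}\le1/2$ for all $x\ge\ell_0$. The time $v$ is a stopping time, so the ticks and marks after $v$ are independent of $\Fc_v$. If $\ell\le\ell_0$, then with probability at least $e^{-3\ell_0}$ no hub clock ticks in $(v,v+\ell]$, which suffices. Assume now that $\ell>\ell_0$. By symmetry, let the busy hub be $z_1$, and put $U=P_2\cup P_3$.

\textbf{Step 1: The blocked nodes build up work.} While $z_1$ transmits, all its neighbors are silent. So, given $\Fc_u$, the time $v$ is determined by the later arrivals, ticks and marks of $z_1$ alone. Given $\Fc_u$ and $v$, the numbers of arrivals to the nodes of $U$ during $(u,v]$ are therefore independent binomial variables, with success probability $\lambda\ge1/4$ and $N\ge32\ell-1$ trials. By Markov's inequality for the number of failures, each is at least $N/8$ with probability at least $1/7$.

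So, with conditional probability at least $7^{-2d}$, every $i\in U$ has $Q_i(\lfloor v\rfloor)\ge4\ell-1/8$. This event belongs to $\Fc_v$. On it, for $i\in U$ and $\lfloor v\rfloor\le k\le v+\ell$,
\[
Q_i(k)\ge4\ell-\tfrac18-(\ell+1)\ge\ell,\qquad\text{and hence}\qquad \frac1{1+e^{W_i(k)}}\le\ell^{-a}.
\]

\textbf{Step 2: They capture the medium.} Condition on $\Fc_v$ and assume the event of Step~1. Call a mark \emph{high} if it exceeds $\ell^{-a}$. Define two events.
\begin{itemize}
\item $E_1$: during $(v,v+1]$, no hub clock ticks and every clock in $U$ ticks.
\item $E_2$: at every time in $[v+1,v+\ell]$, each of $P_2$ and $P_3$ contains a node whose latest mark is high.
\end{itemize}
The event $E_1$ has probability $e^{-3}(1-e^{-1})^{2d}$. Given the tick times, and on $E_1$, the $d$ latest marks of a group at a given time in $[v+1,v+\ell]$ all fail to be high with probability $\ell^{-ad}$. It is enough to check the time $v+1$ and the later ticks of the group. The mean number of these times is $1+d(\ell-1)\le d\ell$. Thus $\Pb(E_2^c\mid E_1)\le2d\ell^{1-ad}\le1/2$.

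On $E_1\cap E_2$, suppose that some hub starts to transmit in $(v,v+\ell]$, and let $t$ be the first such time. Then $t>v+1$. No node of $U$ was blocked during $(v,t)$, so each node of $U$ whose latest mark is high is transmitting at time $t$. Both $P_2$ and $P_3$ therefore contain a transmitting node. Every hub is adjacent to all of $P_2$ or to all of $P_3$, so no hub can start at time $t$. This is a contradiction.

The lemma follows with $p=\min\{e^{-3\ell_0},\ \tfrac12\,7^{-2d}e^{-3}(1-e^{-1})^{2d}\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $c=p/32$ and choose $\lambda$ with $1-3\lambda=c/16$. Then $\lambda\in[1/4,1/3)$. The initial law is arbitrary. For an integer $t$, let $I(t)$ be the idle time in $[0,t]$, and let $V(t)$ be the total length of the busy periods that end by time $t$.

Apply Lemma~\ref{lem:idle} to each busy period that ends by time $t$. The idle intervals it provides are disjoint and lie in $[0,2t]$. Hence
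\begin{equation}\label{eq:idle}
\E I(2t)\ge c\,\E V(t).
\end{equation}

Let $N_j(t)$ be the number of arrivals to $z_j$ by time $t$, and let $\Theta_j(t)$ be its transmission time in $[0,t]$. Put
\[
Z(t)=\sum_{j=1}^3\big(Q_{z_j}(t)-Q_{z_j}(0)\big)^+ .
\]
By \eqref{eq:queue}, $\Theta_j(t)\ge N_j(t)-(Q_{z_j}(t)-Q_{z_j}(0))$. Two hubs never transmit together, so
\[
\E I(2t)=2t-\sum_j\E\Theta_j(2t)\le2(1-3\lambda)t+\E Z(2t)=\frac{ct}8+\E Z(2t).
\]
At most one hub has an unfinished busy period at time $t$. So $V(t)\ge\min_j\Theta_j(t)\ge\min_jN_j(t)-Z(t)$. Since $\E|N_j(t)-\lambda t|\le\sqrt t/2$, we obtain
\[
\E V(t)\ge\frac t4-2\sqrt t-\E Z(t).
\]
Substituting both bounds into \eqref{eq:idle} and using $c\le1$ gives
\begin{equation}\label{eq:growth}
\E Z(t)+\E Z(2t)\ge\frac{ct}8-2\sqrt t .
\end{equation}
As $Z(t)\le\lVert Q(t)\rVert_1$, this proves the claim about growth.

Suppose that a stationary distribution exists, and start from it. Then $Z(t)/t\to0$ in probability. Also $Z(t)/t\le3$, so $\E Z(t)/t\to0$. This contradicts \eqref{eq:growth}.
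\end{proof}

\subsection{Proof of Corollary~\ref{cor:iff}}

\begin{proof}
By l'H\^opital's rule, $f(x)/\log x$ has the same limit as $xf'(x)$. If this limit is zero, apply Corollary~\ref{cor:conj}. Otherwise apply Theorem~\ref{thm:lower} with any positive $a$ smaller than the limit. A stable network has a stationary distribution, so the algorithm is not throughput-optimal on the resulting graph.
\end{proof}

\section{Auxiliary Lemmas}

The following classical formula is proved for transition matrices in \citet{AT89}. The version for rates follows by dividing all rates by a large constant.

\begin{lemma}[Markov Chain Tree Theorem]\label{lem:tree}
Let $r$ be the transition rates of an irreducible chain on a finite set $\Yc$. For $y\in\Yc$, let $\mathcal{T}_y$ be the set of spanning trees of $\Yc$ with all edges directed toward $y$. Then the stationary law satisfies
\[
\pi_r(y)\ \propto\ \sum_{\mathsf{T}\in\mathcal{T}_y}\ \prod_{(x,x')\in\mathsf{T}}r(x,x').
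\]
\end{lemma}

\end{document}
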